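# How many plug in steps does a change point need? Sharp thresholds and limit laws for iterated least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug in least squares method locates a change in a high dimensional mean by alternating between estimating the means and estimating the split. It is customarily stopped after two steps. We determine how many steps it needs. Let $\Lambda$ be the signal strength and $r$ the factor by which the initial split dilutes the jump. Provided the initial split retains enough signal, $k\ge2$ steps reproduce the estimator with known means if and only if $r=o(\Lambda^{1-2^{1-k}})$. For a fixed jump at time $T^\alpha$ and a start at $T/2$, two, three and four steps therefore suffice exactly when $\alpha>2/3$, $4/7$ and $8/15$. Limiting distributions are obtained on both sides of each threshold and at it, under subexponential noise and for vanishing and non-vanishing jumps. For Gaussian noise and sample means we also find the basin of attraction with its sharp constant. When dimension and signal are comparable, the limit law depends on the initializer however long the iteration is run.

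*Keywords: change point, alternating minimization, initialization, high dimensions, limiting distribution.*

## 1 Introduction

A change point can be estimated without refitting a model at every candidate split. One guesses a split, fits each side, finds the best split with these fits held fixed, and repeats. This article asks how many repetitions are needed, and from which guesses they succeed. We work with the model
$$x_t=\begin{cases}\theta_1^0+\varepsilon_t,&t=1,\dots,\tau^0,\\ \theta_2^0+\varepsilon_t,&t=\tau^0+1,\dots,T,\end{cases}\tag{1.1}$$
where the $\varepsilon_t\in\mathbb R^p$ are i.i.d. with mean zero and covariance $\Sigma$. Put $\eta^0=\theta_1^0-\theta_2^0$ and $\xi=\|\eta^0\|>0$. All parameters may depend on $T$. Reversing time if necessary, we take $1\le\tau^0\le T/2$.

Let $\tilde\theta_1(m),\tilde\theta_2(m)$ be estimates of the means computed from the segments $(0,m]$ and $(m,T]$. Define
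$$Q(\tau,\theta_1,\theta_2)=\frac1T\sum_{t\le\tau}\|x_t-\theta_1\|^2+\frac1T\sum_{t>\tau}\|x_t-\theta_2\|^2,\qquad \Phi(m)=\mathop{\rm arg\,min}_{1\le\tau<T}Q\big(\tau,\tilde\theta_1(m),\tilde\theta_2(m)\big),$$
with ties broken arbitrarily. From an initializer $\check\tau$, the $k$th iterate is $\hat\tau_k=\Phi^k(\check\tau)$. The benchmark is the minimizer $\tilde\tau^*$ of $Q(\cdot,\theta_1^0,\theta_2^0)$. We call an estimator $\hat\tau$ *oracle equivalent* if $\xi^2(\hat\tau-\tilde\tau^*)\to0$ in probability.

Kaul, Fotopoulos, Jandhyala and Safikhani [1] proved that $\hat\tau_2$ has the optimal rate $O_p(\xi^{-2})$ and the limit law of $\tilde\tau^*$. Their Condition F requires $|\check\tau-\tau^0|$ to be at most a small multiple of $\tau^0$. Their simulations suggest that the initializer hardly matters, and they use $\check\tau=\lfloor T/2\rfloor$. The two step scheme originates in regression [2]. It has since been used for covariance shifts [3], two-directional data [4] and random forests [5]. The guarantees in these articles are sufficient conditions. They do not say when a third step is needed, or what the estimator does when it is omitted.

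The answer involves the quantities
$$h=\frac{\eta^{0T}\Sigma\eta^0}{\xi^4},\quad \Lambda=\frac{\tau^0}{h},\quad r(m)=\max\Big\{\frac m{\tau^0},\frac{T-m}{T-\tau^0}\Big\},\quad \nu(m)=\frac{m(T-m)}T,\quad\Gamma(m)=\frac{\nu(m)\xi^2}{r(m)^2}.\tag{1.2}$$
Here $h\asymp\xi^{-2}$ is the scale of the oracle's error and $\Lambda\asymp\tau^0\xi^2$ is the signal strength. The two segment means at $m$ differ in expectation by $\eta^0/r(m)$. Thus $r(m)$ is the dilution of the jump, and $\Gamma(m)$ is the signal that remains visible from $m$.

Our first result is the following. Suppose $\Gamma(\check\tau)$ is of larger order than $s\log(p\vee T)$ for thresholded $s$-sparse means, or than $p$ for sample means. Then for every sequence $k=k_T\ge2$,
$$\hat\tau_k\text{ is oracle equivalent}\quad\Longleftrightarrow\quad r(\check\tau)=o\big(\Lambda^{1-2^{1-k}}\big).\tag{1.3}$$
The reason is that the dilutions $r_j=r(\hat\tau_j)$ asymptotically follow the random quadratic recursion
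$$r_{j+1}=1+V_{j+1}r_j^2/\Lambda$$
for as long as they are large, with explicit i.i.d. multipliers $V_j$. This recursion also gives the limit laws when (1.3) fails.

Our second result concerns sample means at the edge of the signal condition. The iteration reaches the change point if $\Gamma(\check\tau)$ exceeds ${\rm tr}\,\Sigma$ by a constant factor. It stays near $\check\tau$ forever if $\Gamma(\check\tau)$ falls short by such a factor. If ${\rm tr}\,\Sigma/\Gamma(\tau^0)\to c\in(0,1)$, even a consistent initializer is never forgotten. A run started to the right of $\tau^0$, outside the $O(\xi^{-2})$ neighborhood, ends to the right with limiting probability $(1+c)/2$.

Besides [1], the closest work is that of Londschien, Bühlmann and Kovács [5]. For classifiers, they show that the expected one step criterion peaks at $\tau^0$ for every initializer. They obtain an $O(\log T)$ error when $\tau^0/T$ and $\check\tau/T$ are fixed. They also observe empirically that overfitting creates a kink at the initializer. The influence of an observation on its own fitted mean is known to trap Lloyd's clustering algorithm [6], and it motivates cross-fitting in change point problems [7]. Information limits for Gaussian panels with an interior change, attained by a scan over all splits, are given in [8]. To our knowledge, criterion (1.3), the laws of the iterates, and the sharp basin are new.

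Section 2 gives the number of steps and Section 3 the limiting distributions. Section 4 treats sample means at the critical signal. Section 5 constructs an initializer for which two steps suffice at every location. Proofs are in the appendix.

*Notation.* We write $\ell=\log(p\vee T)$, $\|\cdot\|$ for the Euclidean norm, and $\bar x_1(m),\bar x_2(m)$ for the sample means of $(0,m]$ and $(m,T]$. Constants $C$ do not depend on $T$ and may change between occurrences. Limits are as $T\to\infty$, and $\Rightarrow$ denotes weak convergence.

## 2 Assumptions and the number of steps

**Condition A (on the noise).** *For all unit vectors $v$ and $|a|\le1/\sigma$, $E\exp(av^T\varepsilon_t)\le\exp(a^2\sigma^2/2)$. The eigenvalues of $\Sigma$ lie in $[\kappa^2,\phi^2]$. Here $\sigma,\kappa,\phi$ are positive constants.*

**Condition B (on the jump size).** *Either (i) $\xi\to0$, or (ii) $\xi\to\xi_\infty\in(0,\infty)$ and $\eta^{0T}\varepsilon_1$ converges weakly to a continuous distribution.*

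These are the subexponential setting and the two jump regimes of [1]. Subgaussian noise is included.

**Condition C (on the mean estimates).** *One of the following holds.*

*(I) Each of $\theta_1^0,\theta_2^0$ has at most $s$ nonzero entries. The estimate on a segment of length $n$ is its sample mean, soft-thresholded at $\lambda(n)=3\sigma(\ell/n)^{1/2}$. Put $d=s\ell$.*

*(II) The estimates are the sample means. Put $\lambda(n)=0$ and $d=p$.*

The threshold in (I) differs from the theoretical tuning of [1], which depends on the unknown jump and its distance from the boundary. Ours needs only an upper bound on $\sigma$.

**Condition D (on the initializer).** *The initializer $\check\tau$ is nonrandom and $d=o(\Gamma(\check\tau))$.*

Condition D allows $r(\check\tau)\to\infty$, whereas Condition F of [1] keeps $r(\check\tau)$ close to one.

**Theorem 2.1.** *Suppose Conditions A–D hold. Let $k=k_T\ge2$ be any sequence of integers, and put*
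$$b_T=r(\check\tau)\big/\Lambda^{1-2^{1-k}}.\tag{2.1}$$
*The following are equivalent.*

*(a) $b_T\to0$.*

*(b) $\hat\tau_k$ is oracle equivalent.*

*(c) $(\hat\tau_k-\tau^0)/h$ has the same weak limit as $(\tilde\tau^*-\tau^0)/h$.*

*If $b_T\to\infty$, then $\xi^2(\hat\tau_k-\tau^0)\to\infty$ in probability.*

In particular, put
$$k^*=1+\log_2\frac{\log\Lambda}{\log\{\Lambda/r(\check\tau)\}}.$$
Then $2\le k\le k^*$ steps are too few, and $k\ge k^*+1$ steps suffice.

At the midpoint, $r\sim T/(2\tau^0)$ and $\Gamma\sim(\tau^0\xi)^2/T$. Under Condition D, two steps from the midpoint therefore suffice exactly when $\tau^0/(T/\xi)^{2/3}\to\infty$. Substitution also gives the following.

**Corollary 2.1.** *Suppose Conditions A, B(ii) and C hold. Let $\check\tau=\lfloor T/2\rfloor$, $\tau^0\asymp T^\alpha$ with $1/2<\alpha\le1$, and $d=o(T^{2\alpha-1})$. For fixed $k\ge2$, $\hat\tau_k$ is oracle equivalent if and only if*
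$$\alpha>2^{k-1}/(2^k-1).$$

The case $\alpha=1$ accounts for the insensitivity to the initializer seen in [1]. The other thresholds show where that insensitivity ends. They are present already for $p=1$.

**Remark 2.1.** Under C(I), Condition D cannot be weakened to $d=O(\Gamma(\check\tau))$. Let $\theta_2^0=0$, let $\theta_1^0$ have $s$ equal nonzero entries, and take $\check\tau=\lfloor T/2\rfloor$ and $\ell=o(T)$. If $\Gamma(\check\tau)$ is a small multiple of $s\ell$, the entries of $E\bar x_1(\check\tau)$ are a small fraction of the threshold. Both estimates then vanish with probability tending to one, and the criterion is constant in $\tau$. Case C(II) is examined in Section 4.

The next result is uniform, so it also covers data dependent initializers.

**Theorem 2.2.** *Suppose Conditions A–C hold, $d=o(\Gamma_*)$ and $\Gamma_*\le\Gamma(\tau^0)/2$. Then*
$$\max_{m:\,\Gamma(m)\ge\Gamma_*}\ \sup_{k\ge3\log\log\Lambda}\xi^2|\Phi^k(m)-\tilde\tau^*|=o_p(1).$$

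## 3 Limiting distributions of the iterates

Under Condition B(i), let $\mathcal W$ be a two sided standard Brownian motion. Under B(ii), $h$ converges to some $h_\infty$ by uniform integrability. In that case let $\mathcal W$ be the random walk on $h_\infty^{-1}\mathbb Z$ with $\mathcal W(0)=0$ whose increments, read from left to right, have the limit law of $\eta^{0T}\varepsilon_1/(h\xi^2)$. For $|\beta|<1$ define
$$Z_\beta=\mathop{\rm arg\,max}_u\{2\mathcal W(u)-|u|+\beta u\},\qquad \beta(m)={\rm sign}(m-\tau^0)\{1-1/r(m)\}.$$
The oracle satisfies $(\tilde\tau^*-\tau^0)/h\Rightarrow Z_0$. In the Brownian case $Z_\beta$ belongs to a known asymmetric family [9], and
$$pr(Z_\beta>0)=\frac{1+\beta}2,\qquad EZ_\beta=\frac{8\beta}{(1-\beta^2)^2}.\tag{3.1}$$

Let $V_1,V_2,\dots$ be i.i.d., independent of $\mathcal W$, and distributed as $\arg\max_{u\ge0}\{2W(u)-u\}$ for a standard Brownian motion $W$. This is the law of $4U\chi_1^2$, with $U$ uniform on $(0,1)$ and independent of $\chi_1^2$ [10]. Put
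$$\Pi_k=\prod_{j=1}^kV_j^{2^{k-j}},\qquad V_\infty=\prod_{j\ge1}V_j^{2^{-j}}.$$
The infinite product converges because $E|\log V_1|<\infty$. Its first factor gives it a positive density on $(0,\infty)$.

**Theorem 3.1.** *Suppose Conditions A–D hold, and let $b_T$ be as in (2.1).*

*(i) If $\beta(\check\tau)\to\beta\in(-1,1)$, then $(\hat\tau_1-\tau^0)/h\Rightarrow Z_\beta$.*

*(ii) If $k\ge1$ is fixed and $b_T\to\infty$, then $(\hat\tau_k-\tau^0)/(hb_T^{2^k})\Rightarrow\Pi_k$.*

*(iii) If $k\ge2$ is fixed and $b_T\to b\in(0,\infty)$, then $(\hat\tau_k-\tau^0)/h\Rightarrow Z_{\beta^*}$, where*
$$\beta^*=1-\big(1+b^{2^{k-1}}\Pi_{k-1}\big)^{-1}.$$

*(iv) If $k\to\infty$ and $b_T\to b\in(0,\infty)$, then $\xi^2(\hat\tau_k-\tilde\tau^*)$ converges weakly on $[-\infty,\infty]$. The limit equals $0$ with probability $pr(bV_\infty<1)$, and $+\infty$ otherwise.*

By (i), the first step already has the optimal rate when the dilution is bounded. The bound in [1] for this step carries an extra factor $s\ell$ or $s\ell^2$. What the second step removes is a skew. For $\check\tau=T/2$, formula (3.1) gives a limiting mean of $11.7$ when $\tau^0=0.2T$ and $1.7$ when $\tau^0=0.4T$. This agrees qualitatively with the first step biases tabulated in [1].

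In (ii) the limit is positive and does not depend on the noise distribution, even for a non-vanishing jump. For example, take $\alpha=0.6$ in Corollary 2.1. The two step estimator is then late by order $T^{0.4}$, so an interval of oracle length around it has coverage tending to zero. The third iterate equals $\tilde\tau^*$ with probability tending to one.

## 4 Basin of attraction and memory of the initializer

We now consider sample means when the visible signal is of order $p$. Put $p_\Sigma={\rm tr}\,\Sigma$.

**Condition E (on the critical setting).** *Conditions A and C(II) hold, the noise is Gaussian, and $\log^3T=o(p)$.*

Define
$$G(t)=\nu(t)\|\bar x_1(t)-\bar x_2(t)\|^2,\qquad D(m,t)=t\|\bar x_1(t)-\bar x_1(m)\|^2+(T-t)\|\bar x_2(t)-\bar x_2(m)\|^2.$$
Full least squares maximizes $G$. The analysis of variance identity gives
$$\Phi(m)=\mathop{\rm arg\,max}_t\{G(t)-D(m,t)\}.\tag{4.1}$$
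The noise contributes exactly $p_\Sigma|t-m|/\nu(m)$ to $ED(m,t)$. Each move therefore carries a cost proportional to its length, which the signal must pay.

**Theorem 4.1 (Basin of attraction).** *Suppose Condition E holds and fix $\delta\in(0,1)$. With probability tending to one, the following hold for all $m$ simultaneously.*

*(i) If $\Gamma(m)\le(1-\delta)p_\Sigma$, then $|\Phi^k(m)-m|\le C\nu(m)(\log T/p)^{1/2}$ for all $k\ge1$.*

*(ii) If $\Gamma(m)\ge(1+\delta)p_\Sigma$, then $|\Phi^k(m)-\tau^0|\le C\xi^{-2}\log T$ for all $k\ge3\log\log\Lambda$.*

*If also $p=o(\Lambda)$ and Condition B holds, the iterates in (ii) are oracle equivalent, uniformly in $m$ and $k$.*

From the midpoint the threshold is $\tau^0\xi=(T\,{\rm tr}\,\Sigma)^{1/2}$. If $(p\log T)^{1/2}\ll\Gamma(\tau^0)\le(1-\delta)p_\Sigma$, every initializer is trapped. This failure belongs to the algorithm, since (A.1) and (A.7) below place the maximizer of $G$ within $o_p(\tau^0)$ of $\tau^0$.

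**Theorem 4.2 (Memory of the initializer).** *Suppose Conditions E and B(i) hold and $p_\Sigma/\Gamma(\tau^0)\to c\in(0,1)$. Put*
$$\bar h=\{\eta^{0T}\Sigma\eta^0+{\rm tr}(\Sigma^2)/\nu(\tau^0)\}/\xi^4.$$
*Let $\check\tau$ be nonrandom, with $|\check\tau-\tau^0|=o(\tau^0/\log^2T)$ and $(\check\tau-\tau^0)/\bar h\to z\in[-\infty,\infty]$. Then $\sup_{k\ge1}|\hat\tau_k-\hat\tau_1|=o_p(\bar h)$, and for every sequence $k\ge1$,*
$$\frac{\hat\tau_k-\tau^0}{\bar h}\Rightarrow\begin{cases}\arg\max_u\{2\mathcal W(u)-|u|-c|u-z|\},&|z|<\infty,\\ Z_{\pm c},&z=\pm\infty.\end{cases}$$
*The convergence is joint over finitely many such initializers, with the same $\mathcal W$. Moreover,*
$$pr(Z_{-c}=Z_c)=(1-c)^2/(1+c).\tag{4.2}$$

At $c=1/2$, for instance, a run arriving from the right ends to the right of $\tau^0$ with limiting probability $3/4$. The limits of runs arriving from opposite sides coincide with probability $1/6$.

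## 5 Construction of an initializer for which two steps suffice

An equally spaced grid of $\log T$ starting values is suggested in [1]. Each of its points has dilution at least of order $T/(\tau^0\log T)$, so each has the critical exponents of Corollary 2.1. A geometric grid always contains a point of bounded dilution.

> **Algorithm 1.** Among the points $2^j$ and $T-2^j$ with $9\ell\le2^j\le T/2$, let $\check\tau$ maximize $\nu(m)\|\tilde\theta_1(m)-\tilde\theta_2(m)\|^2$. Output $\Phi^2(\check\tau)$.

**Theorem 5.1.** *Suppose Conditions A, B and C(I) hold and $s\ell=o(\tau^0\xi^2)$. Then the output of Algorithm 1 is oracle equivalent.*

The limit theorems for the feasible estimator of [1] require $s^2\ell^2=o(\tau^0\xi^2)$ under subgaussian noise and $s^2\ell^3=o(\tau^0\xi^2)$ under subexponential noise. Its authors speculate that this difference is inherent. Theorem 5.1 shows that one weaker condition serves for both classes.

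## Appendix A: Proofs

### A.1 Preliminary lemmas

In this subsection Conditions A–C hold, and $\mathcal M=\{m:\Gamma(m)\ge\Gamma_*\}$ with $\Gamma_*$ as in Theorem 2.2. Under Condition D we take $\Gamma_*=\Gamma(\check\tau)/2$. With $y(m)=\log\{m/(T-m)\}$, direct calculation gives
$$\Gamma(m)=\Gamma(\tau^0)e^{-|y(m)-y(\tau^0)|}\le\frac{\Gamma(\tau^0)}{r(m)},\qquad r(m)\le1+\frac{|m-\tau^0|}{\tau^0}.\tag{A.1}$$
The last relation is an equality for $m\ge\tau^0$, and $r(m)<2$ for $m<\tau^0$. Thus $\mathcal M$ is an interval containing $\tau^0$. Since $\Gamma(\tau^0)\asymp\Lambda$ and $\Gamma_*\to\infty$, we have $\max_{\mathcal M}r=o(\Lambda)$. Also $h\xi^2\asymp1$, and $h$ is bounded away from zero.

Extend $(\varepsilon_i)$ to an i.i.d. sequence on $\mathbb Z$. Define $S_0=0$ and $S_t-S_{t-1}=\varepsilon_{\tau^0+t}$ for $t\in\mathbb Z$. For $u=t/h$ put
$$W_T(u)=\frac{\eta^{0T}S_t}{h\xi^2},\qquad g_m(u)=|u|-\beta(m)u\ \ge\ \frac{|u|}{r(m)},$$
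$$H_m(u)=\frac{Tr(m)}{h\xi^2}\Big\{Q\big(\tau^0,\tilde\theta_1(m),\tilde\theta_2(m)\big)-Q\big(\tau^0+t,\tilde\theta_1(m),\tilde\theta_2(m)\big)\Big\}.$$
Then ${\rm var}\,W_T(u)=|u|$ and $W_T\Rightarrow\mathcal W$ on compact sets. The point $(\Phi(m)-\tau^0)/h$ maximizes $H_m$, and $H_m(0)=0$.

The first lemma replaces the criteria of all splits by tilts of one scalar random walk. Its uniformity allows it to be applied along a random orbit.

**Lemma A.1.** *Put $\pi(m)=\{d/\Gamma(m)\}^{1/8}$. On an event $\mathcal A$ with $pr(\mathcal A)\to1$, for all $m\in\mathcal M$ and all admissible $u$,*
$$|H_m(u)-2W_T(u)+g_m(u)|\le\pi(m)\{r(m)+g_m(u)\}.\tag{A.2}$$

*Proof. Step 1: reduction.* Under C(I), Bernstein's inequality and a union bound give an event $\Omega$ of probability at least $1-4e^{-5\ell/2}$ on which the following holds. The noise average over every initial or final segment of length $n\ge9\ell$ has sup norm at most $\lambda(n)$.

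For $m\in\mathcal M$ both segments have length at least $\nu(m)\ge\Gamma_*/\xi^2\gg\ell$. On $\Omega$ the estimates therefore vanish outside the supports of $\theta_1^0$ and $\theta_2^0$, and deleting the other coordinates leaves $H_m$ unchanged. It suffices to prove the lemma in this reduced model, without conditioning on $\Omega$. Under C(II) we keep all coordinates. In both cases the dimension $q$ satisfies $q\le2d$ and $q\lambda(n)^2\le Cd/n$.

*Step 2: expansion.* Let $\mu_j(m)=E\bar x_j(m)$ and $\Delta_j(m)=\tilde\theta_j(m)-\mu_j(m)$. Suppressing $m$,
$$\mu_1-\mu_2=\eta^0/r,\qquad2\theta_2^0-\mu_1-\mu_2=(\beta-1)\eta^0,\qquad2\theta_1^0-\mu_1-\mu_2=(\beta+1)\eta^0.$$
Expanding the squares gives
$$h\xi^2H_m(u)=\big\langle\eta^0+r(\Delta_1-\Delta_2),\ 2S_t+(\beta t-|t|)\eta^0-t(\Delta_1+\Delta_2)\big\rangle.$$
Put $\zeta=r(\|\Delta_1\|+\|\Delta_2\|)/\xi$. Since $g_m(u)\ge|u|/r$, the left side of (A.2) is at most
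$$(2\zeta+\zeta^2)g_m(u)+C\{r+g_m(u)\}\max_{j=1,2}\frac{|\langle\Delta_j,S_t\rangle|}{1+|t|/(hr^2)}.\tag{A.3}$$

*Step 3: blocks.* Divide $\mathcal M$ into blocks $J$ according to the side of $\tau^0$ and the integer part of $|y(m)-y(\tau^0)|$. Within a block, each of $m$, $T-m$, $r$, $\nu$ and $\Gamma$ varies by a bounded factor. Let $r,\nu,\Gamma$ now denote their values at one point of $J$. Then $|J|\le C\nu$. Put
$$\gamma=(d/\Gamma)^{1/2},\qquad L_i=2^i\lceil hr^2\rceil,\qquad N(L)=\max_{j}\max_{m\in J}\max_{|t|\le L}|\langle\Delta_j(m),S_t\rangle|.$$
Doob's inequality gives
$$E\max_{m\in J}\|\Delta_j(m)\|^2\le Cd/\nu=C\gamma^2\xi^2/r^2.\tag{A.4}$$
We show below that
$$E\sup_{i\ge0}2^{-i}N(L_i)\le C\gamma^{1/2}.\tag{A.5}$$
By (A.3)–(A.5) and Markov's inequality, (A.2) fails somewhere in $J$ with probability at most $C\gamma^{1/4}$. By (A.1), these bounds are dominated by a geometric series with sum $O\{(d/\Gamma_*)^{1/8}\}=o(1)$. It remains to prove (A.5).

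*Step 4: long windows.* Let $M_L=\max_{|t|\le L}\|S_t\|$, so that $EM_L^2\le CqL$. If $L_i>\nu$, Cauchy–Schwarz and (A.4) give
$$2^{-i}EN(L_i)\le C2^{-i}d(L_i/\nu)^{1/2}\le C\gamma^2(\nu/L_i)^{1/2},$$
because $L_0/\nu\asymp1/\Gamma$. These terms sum to at most $C\gamma^2$.

*Step 5: short windows.* Let $L=L_i\le\nu$. Define $\Delta_j^\circ(m)$ as $\Delta_j(m)$, but with the noise at times in $(\tau^0-L,\tau^0+L]$ set to zero. It is independent of $(S_t)_{|t|\le L}$. Soft-thresholding is 1-Lipschitz, so
$$N(L)\le N^\circ(L)+CM_L^2/\nu,\tag{A.6}$$
where $N^\circ$ is defined from $\Delta_j^\circ$.

To bound $N^\circ$, write $\Delta_j^\circ=\bar\varepsilon_j^\circ-{\rm clip}_\lambda(\mu_j+\bar\varepsilon_j^\circ)$. Here $\bar\varepsilon_j^\circ$ is the modified noise average, and ${\rm clip}_\lambda$ truncates each coordinate to $[-\lambda,\lambda]$. Bounded fourth moments give $E\|\sum c_t\varepsilon_t\|^4\le C(q\sum c_t^2)^2$. Hence $\Delta_j^\circ(m)$ has $L^4$ norm at most $C\gamma\xi/r$.

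Take $m,m'\in J$ and put $z=|m-m'|/\nu$. Between these points, $\bar\varepsilon_j^\circ$ and $q^{1/2}\lambda$ change by at most $C\gamma z^{1/2}\xi/r$ in $L^4$, and $\mu_j$ changes by at most $Cz\xi/r$. The $L^4$ norm of $\Delta_j^\circ(m)-\Delta_j^\circ(m')$ is therefore at most
$$C(\xi/r)\min\{\gamma,\ \gamma z^{1/2}+z\}\le C(\xi/r)(\gamma z)^{1/2}.$$
For any $v$ independent of the window, Doob's inequality gives $E\max_{|t|\le L}\langle v,S_t\rangle^4\le CL^2E\|v\|^4$.

Now chain dyadically over $J$. Level $n$ has $O(2^n)$ links, each with $z\le C2^{-n}$. The maximum over these links has $L^4$ norm at most $C2^{n/4}2^{-n/2}(\gamma L)^{1/2}\xi/r$. Summing over levels gives $EN^\circ(L_i)\le C\gamma^{1/2}2^{i/2}$, which is summable against $2^{-i}$.

For the second term of (A.6), let $\Sigma_q$ be the reduced covariance. On each side of zero, $\|S_t\|^2-|t|\,{\rm tr}\,\Sigma_q$ is a martingale with variance at most $C(|t|q^2+t^2q)$. Thus
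$$M_L^2/L\le Cq+Y_L,\qquad Y_L\ge0,\qquad EY_L\le C(qL^{-1/2}+q^{1/2}).$$
At most $C\log\Gamma$ indices have $L_i\le\nu$. Therefore
$$E\max_{L_i\le\nu}2^{-i}M_{L_i}^2/\nu\le C(q+q^{1/2}\log\Gamma)/\Gamma\le C\gamma.$$
This proves (A.5). ∎

From now on $T$ is large enough that $\pi\le1/2$ on $\mathcal M$, and $a_0\ge2$ is a sufficiently large constant.

**Lemma A.2 (One step).** *Let $R\ge1$ and $a\ge a_0$ be nonrandom. On $\mathcal A$, outside an event of probability at most $Ca^{-1/8}$, the following hold for all $m\in\mathcal M$.*

*(i) If $r(m)\le R$, then $|\Phi(m)-\tau^0|\le ahR^2$.*

*(ii) If $r(m)\ge R\ge a$ and $\pi(m)r(m)\le R/a$, then $\Phi(m)-\tau^0\ge hR^2/a$.*

*Proof.* (i) A maximizer $u$ has $H_m(u)\ge0$, so (A.2) gives $2W_T(u)\ge|u|/(2R)-R/2$. If $|u|\ge aR^2$, then $W_T(u)\ge|u|/(8R)$. By (B.1), such a $u$ exists with probability at most $C/a$.

(ii) Here $m>\tau^0$. Thus $g_m(u)\le u/R$ for $u\ge0$, and $g_m(u)\ge|u|$ for $u\le0$. Put $v=Ra^{-1/4}$. By (B.1) and (B.2), outside an event of probability $Ca^{-1/8}$,
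$$\max_{0\le u\le Rv}W_T(u)\ge4v,\qquad\max_{0\le u\le R^2/a}W_T(u)\le v,\qquad\sup_{u\le0}\{2W_T(u)-|u|/2\}\le v.$$
The range $[0,Rv]$ is admissible, since $\tau^0+hRv\le m/2+mr(m)/\Lambda\le m$. As $\pi(m)r(m)\le v$, (A.2) gives $\max H_m\ge8v-3v/2-v>5v$. It also gives $H_m(u)\le3v$ for every $u\le R^2/a$. ∎

**Lemma A.3.** *(i) With probability tending to one, every $m\in\mathcal M$ satisfies*
$$\Phi(m)\in\mathcal M,\qquad r(\Phi(m))\le1+r(m)^{3/2}\Lambda^{-1/2},\qquad\Phi(m)\le m\ \text{ if }r(m)\ge2.$$
*(ii) For nonrandom $\epsilon_T\to0$, $\ \max\{\xi^2|\Phi(m)-\tilde\tau^*|:m\in\mathcal M,\ r(m)\le1+\epsilon_T\}=o_p(1)$.*

*Proof.* (i) Apply Lemma A.2(i) for each dyadic $R\le2\max_{\mathcal M}r=o(\Lambda)$, with $a=(\Lambda/R)^{1/2}/4$. The failure probabilities sum to $o(1)$. We obtain, uniformly in $m$,
$$|\Phi(m)-\tau^0|\le\tau^0r(m)^{3/2}\Lambda^{-1/2}=o(\tau^0r(m)).$$
This gives the last two assertions.

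If $m>\tau^0$ and the maximizer $u$ is negative, (A.2) gives
$$|u|/4\le\sup_{u'\le0}\{2W_T(u')-|u'|/4\}+r(m)/2=o_p(\Lambda),$$
again uniformly. So $\Phi(m)$ is either within $o_p(\tau^0)$ of $\tau^0$ or between $\tau^0$ and $m$. In both cases it belongs to $\mathcal M$, by (A.1) and $\Gamma_*\le\Gamma(\tau^0)/2$.

(ii) The oracle maximizes $2W_T(u)-|u|$. For the splits considered, $H_m$ differs from this function by $o_p(1)$ on compact sets, uniformly in $m$. The maximizers are uniformly tight by Lemma A.2(i) and (B.1). Apply (B.5). ∎

**Lemma A.4 (Whole orbits).** *Fix $a\ge a_0$ and $K\ge1$, and let $1\le R=o(\Lambda)$ be nonrandom. With probability at least $1-Ca^{-1/8}-o(1)$, where $C$ does not depend on $a$ or $K$, the following hold for all $m\in\mathcal M$.*

*(i) If $r(m)\le R$, then $r(\Phi^i(m))\le1+\Lambda(4aR/\Lambda)^{2^i}+3\Lambda^{-1/2}$ for all $i\ge1$.*

*(ii) Put $w_i=\Lambda\{R/(2a\Lambda)\}^{2^i}$. If $R\le r(m)\le KR$, then $\Phi^{i+1}(m)-\tau^0\ge hw_i^2$ for all $i\ge0$ with $w_i\ge1$.*

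*Proof.* Write $m_i=\Phi^i(m)$, $r_i=r(m_i)$ and $a_i=2^ia$. We use Lemma A.2 with $a_i$ at step $i$, so the failure probabilities sum to at most $Ca^{-1/8}$. The orbit stays in $\mathcal M$ by Lemma A.3.

(i) Put $R_i=\Lambda(4aR/\Lambda)^{2^i}/(4a_i)$. Then $R_0=R$ and $R_{i+1}=2a_iR_i^2/\Lambda$. Suppose $r_i\le R_i\vee2$. If $R_i\ge2$, Lemma A.2(i) gives $r_{i+1}\le1+R_{i+1}/2$. Otherwise Lemma A.3 gives $r_{i+1}\le1+3\Lambda^{-1/2}$. Either bound continues the induction and implies (i).

(ii) Put $R_i'=2a_iw_i$. Then $R_0'=R$ and $R_{i+1}'=R_i'^2/(a_i\Lambda)$. The sequence $w_i$ decreases. Suppose $w_i\ge1$ and $r_j\ge R_j'$ for all $j\le i$. Lemma A.3 gives $\tau^0<m_i\le m$, and so $\Gamma(m_i)\ge\Gamma(m)r_0/r_i$.

Part (i), applied with $KR$, gives $r_i\le3B^{2^i}w_i$ for $B=8a^2K$. This bound also holds at $i=0$. Using $w_i/R\le(R/\Lambda)^{2^i-1}$, we obtain
$$\{\pi(m_i)r_i/w_i\}^8\le(3B)^9\,\pi(m)^8\,(B^9R/\Lambda)^{2^i-1}\le1$$
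for large $T$, uniformly in $i$ and $m$. Hence Lemma A.2(ii) applies with $(R_i',a_i)$. It gives $m_{i+1}-\tau^0\ge hR_i'^2/a_i\ge hw_i^2$, and also $r_{i+1}\ge R_{i+1}'$. This completes the induction. ∎

Under Condition D, define $\rho_j=\Lambda\{r(\check\tau)/\Lambda\}^{2^j}$. Then
$$\rho_{j+1}=\rho_j^2/\Lambda=o(\rho_j),\qquad\rho_{k-1}=b_T^{2^{k-1}}.$$

**Lemma A.5.** *Suppose Condition D holds, $n\ge1$ is fixed and $\rho_{n-1}\to\infty$. Then*
$$\Big(\frac{\hat\tau_n-\tau^0}{h\rho_{n-1}^2},\ W_T\Big)\Rightarrow(\Pi_n,\mathcal W).$$
*The same holds with first coordinate $\{r(\hat\tau_n)-1\}/\rho_n$.*

*Proof.* For $0\le j<n$, the processes $W_T(\rho_j^2v)/\rho_j$, $v\ge0$, converge to Brownian motions $W_j$ by the functional central limit theorem. These limits and $\mathcal W$ are independent. To see this, delete from the $j$th process the increments with $u\le\rho_j\rho_{j+1}$, or with $u\le\rho_j$ when $j=n-1$. Each process changes by $o_p(1)$. On compact sets, the modified processes and $W_T$ eventually use disjoint observations.

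Set $\Pi_0=1$. Suppose inductively that $r(\hat\tau_j)/\rho_j\Rightarrow\Pi_j$ jointly with these processes, where $\Pi_j$ is a function of $W_0,\dots,W_{j-1}$. By Lemmas A.1 and A.3,
$$H_{\hat\tau_j}(\rho_j^2v)/\rho_j\Rightarrow2W_j(v)-v/\Pi_j$$
on compact subsets of $[0,\infty)$. The supremum of the left side over $v\le0$ is $o_p(1)$, whereas the limit has a positive maximum. The maximizers are tight by Lemma A.2(i), with $R$ a large multiple of $\rho_j$.

By Brownian scaling and independence, the limit is maximized at $\Pi_j^2V_{j+1}=\Pi_{j+1}$, with $V_{j+1}$ independent of the earlier variables. So $(\hat\tau_{j+1}-\tau^0)/(h\rho_j^2)\Rightarrow\Pi_{j+1}$. Since $h\rho_j^2=\tau^0\rho_{j+1}$, also $\{r(\hat\tau_{j+1})-1\}/\rho_{j+1}\Rightarrow\Pi_{j+1}$. This continues the induction. ∎

### A.2 Proofs of Sections 2 and 3

**Proof of Theorem 3.1.** Part (i) follows from Lemma A.1, Lemma A.2(i) and (B.5). Part (ii) is Lemma A.5 with $n=k$.

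For (iii), note that $\rho_{k-2}^2=\Lambda\rho_{k-1}\to\infty$. Lemma A.5 with $n=k-1$ gives $\beta(\hat\tau_{k-1})\Rightarrow\beta^*$, jointly with $W_T$. By Lemma A.1, $H_{\hat\tau_{k-1}}(u)\Rightarrow2\mathcal W(u)-|u|+\beta^*u$. Conclude as in (i).

For (iv), fix $n$ and $v>0$. We have $\rho_n^{2^{-n}}=b_T\Lambda^{2^{-n}-2^{1-k}}\to\infty$, so $r(\hat\tau_n)/\rho_n\Rightarrow\Pi_n$. Apply Lemma A.4 with $m=\hat\tau_n$, $R=\rho_nv^{2^n}$ and $i=k-1-n$. Then
$$\Lambda(4aR/\Lambda)^{2^i}=\{b_Tv(4a)^{2^{-n}}\}^{2^{k-1}},\qquad w_i=\{b_Tv(2a)^{-2^{-n}}\}^{2^{k-1}}.$$

Suppose $bv<1$ and $n$ is large given $a$. The first quantity tends to zero, and Lemma A.3(ii) gives, for every $\epsilon>0$,
$$\liminf pr(\xi^2|\hat\tau_k-\tilde\tau^*|\le\epsilon)\ge pr(\Pi_n^{2^{-n}}<v)-Ca^{-1/8}.$$
Suppose instead that $bv>1$ and $n$ is large given $a$. Then $w_i\to\infty$. Letting $K\to\infty$ after $T\to\infty$ gives, for every $M$,
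$$\liminf pr\{\xi^2(\hat\tau_k-\tilde\tau^*)\ge M\}\ge pr(\Pi_n^{2^{-n}}>v)-Ca^{-1/8}.$$
Let $n\to\infty$, then $a\to\infty$, then $v\to1/b$. The lower bounds become $pr(bV_\infty<1)$ and $pr(bV_\infty>1)$. These sum to one, which proves (iv). ∎

**Proof of Theorem 2.1.** Apply Lemma A.4 with $R=r(\check\tau)$ and $i=k-1$. If $b_T\to0$, then
$$r(\hat\tau_{k-1})\le1+(4ab_T)^{2^{k-1}}+3\Lambda^{-1/2}\to1$$
with probability at least $1-Ca^{-1/8}-o(1)$. Since $a$ is arbitrary, Lemma A.3(ii) gives (b). Statement (b) implies (c).

If $b_T\to\infty$, then $w_{k-1}=\{b_T/(2a)\}^{2^{k-1}}\to\infty$. This gives the last assertion.

Suppose (a) fails. Pass to a subsequence on which $b_T\to b\in(0,\infty]$ and $k$ is either constant or divergent. If $b=\infty$ or $k\to\infty$, the normalized errors are not tight, by the last assertion or by Theorem 3.1(iv).

Otherwise the limit is $Z_{\beta^*}$. The map $\beta\mapsto Z_\beta$ is nondecreasing. It tends to infinity as $\beta\uparrow1$, because $\sup_{u\ge0}\mathcal W(u)=\infty$. The variable $\beta^*$ is positive, independent of $\mathcal W$, and has $1$ in its support. Hence $Z_{\beta^*}\ge Z_0$, with strict inequality on an event of positive probability. The two laws differ, so (c) fails. ∎

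**Proof of Theorem 2.2.** Work on the event of Lemma A.3(i), and let $r_j=r(\Phi^j(m))$. As long as $r_{j+1}\ge2$, we have $4r_{j+1}/\Lambda\le(4r_j/\Lambda)^{3/2}$. Since $4r_0/\Lambda\le e^{-1}$, some $j\le1+\log\log\Lambda/\log(3/2)$ has $r_j<2$. All later dilutions are at most $1+3\Lambda^{-1/2}$. As $1/\log(3/2)<3$, Lemma A.3(ii) completes the proof. ∎

### A.3 Proofs of Section 4

Call $v=\sum_t\alpha_tx_t$, with nonrandom scalars $\alpha_t$, a linear statistic. It is Gaussian with covariance $\|\alpha\|^2\Sigma$. By (B.3) and the Gaussian tail bound, outside an event of probability $O(T^{-5})$,
$$\big|\|v\|^2-E\|v\|^2\big|\le C\|\alpha\|^2(p\log T)^{1/2}+C\|\alpha\|\|Ev\|(\log T)^{1/2}\le\delta_TE\|v\|^2.$$
Here $\delta_T=C(\log T/p)^{1/2}=o(1/\log T)$. Normalizing two statistics and polarizing gives
$$|\langle v,w\rangle-E\langle v,w\rangle|\le\delta_T(E\|v\|^2E\|w\|^2)^{1/2}.\tag{A.7}$$
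We use $O(T^3)$ pairs below, and work on the event that (A.7) holds for all of them. In particular,
$$|G(t)-\Gamma(t)-p_\Sigma|\le\delta_T\{\Gamma(t)+p_\Sigma\}.$$
By (4.1), we also have
$$G(\Phi(m))-G(m)\ge D(m,\Phi(m))\ge(1-\delta_T)p_\Sigma|\Phi(m)-m|/\nu(m).\tag{A.8}$$
We will sum (A.8) along orbits. This is the energy–dissipation argument familiar from rate-independent systems [15].

Put $\hat\eta_m=\bar x_1(m)-\bar x_2(m)$ and
$$v_m(t',t)=\sum_{i=t'+1}^t\{2x_i-\bar x_1(m)-\bar x_2(m)\},$$
with $v_m(t',t)=-v_m(t,t')$ when $t<t'$. Moving the split from $t'$ to $t$ decreases the criterion $TQ$ fitted at $m$ by $F_m(t',t)=\langle\hat\eta_m,v_m(t',t)\rangle$. Evaluate $r,\nu,\Gamma$ at $m$, and put $n=|t-t'|$. Computing covariances gives
$$EF_m(t',t)=\langle\eta^0/r,Ev_m(t',t)\rangle-p_\Sigma(|t-m|-|t'-m|)/\nu,\tag{A.9}$$
$$E\|\hat\eta_m\|^2=(\Gamma+p_\Sigma)/\nu,\qquad E\|v_m(t',t)\|^2\le\|Ev_m(t',t)\|^2+Cp_\Sigma(n+n^2/\nu).$$
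Hence, whenever $\|Ev_m(t',t)\|\le\omega n\xi/r$ with $\omega\ge1$,
$$|F_m(t',t)-EF_m(t',t)|\le C\delta_T\big[\{(\Gamma+p_\Sigma)p_\Sigma n/\nu\}^{1/2}+\omega(\Gamma+p_\Sigma)n/\nu\big].\tag{A.10}$$

**Proof of Theorem 4.1.** (i) For $t'=m$ we may take $\omega=1$. This is immediate unless $\tau^0$ separates $t$ and $m$. If $t<\tau^0<m$, then
$$Ev_m(m,t)=\{n/r-2(\tau^0-t)\}\eta^0,\qquad0\le\tau^0-t\le n/r.$$
The other order is symmetric. Thus $EF_m(m,t)\le(\Gamma-p_\Sigma)n/\nu$. Since $F_m(m,\Phi(m))\ge0$, (A.10) gives
$$|\Phi(m)-m|\le C\delta_T^2\nu(m)\quad\text{whenever }\Gamma(m)\le(1-\delta/2)p_\Sigma.\tag{A.11}$$

It remains to show that these small moves do not accumulate. Let $\Gamma(m_0)\le(1-\delta)p_\Sigma$, $m_k=\Phi^k(m_0)$, and $I=\{m:|y(m)-y(m_0)|\le\delta/2\}$. By (A.1), on $I$ both $\Gamma$ and its Lipschitz constant as a function of $y$ are at most $(1-\delta/2)p_\Sigma$.

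Since $y'=1/\nu$, (A.11) shows that a step from $I$ changes $y$ by $O(\delta_T^2)$. By (A.8), it increases $G$ by at least $(1-\delta/4)p_\Sigma$ times the absolute change in $y$. Suppose $m_0,\dots,m_k\in I$, and put $Y=|y(m_k)-y(m_0)|$. Then
$$(1-\delta/4)p_\Sigma Y\le G(m_k)-G(m_0)\le(1-\delta/2)p_\Sigma Y+4\delta_Tp_\Sigma.$$
Hence $Y\le16\delta_T/\delta$, and so $m_{k+1}\in I$. Induction proves (i).

(ii) We may assume $\Gamma(\tau^0)\ge(1+\delta)p_\Sigma$. Let $\mathcal B=\{m:\Gamma(m)\ge(1+\delta/2)p_\Sigma\}$, and take $m\in\mathcal B$ and $t'=\tau^0$. Then $Ev_m(\tau^0,t)=-\omega n\eta^0/r$. Here $\omega=1$ if $t$ and $m$ are on the same side of $\tau^0$, and $\omega=2r-1$ otherwise. By (A.9), $EF_m(\tau^0,t)\le-(\omega\Gamma-p_\Sigma)n/\nu$. With (A.10) this gives
$$|\Phi(m)-\tau^0|\le C(r/\omega)^2\xi^{-2}\log T,\tag{A.12}$$
where $\omega$ corresponds to $t=\Phi(m)$.

On $\mathcal B$ we have $r\le C\Lambda/p=o(\Lambda/\log T)$. By (A.12), $\Phi(m)$ is either within $o(\tau^0)$ of $\tau^0$ or between $\tau^0$ and $m$. So $\mathcal B$ is invariant, and along an orbit $r_{j+1}\le1+Cr_j^2\log T/\Lambda$.

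The quantity $z_j=2Cr_j\log T/\Lambda$ starts below $e^{-1}$, and satisfies $z_{j+1}\le z_j^2$ while $r_{j+1}\ge2$. Thus some $j\le1+\log_2\log\Lambda$ has $r_j<2$. By (A.12), all later iterates are within $C\xi^{-2}\log T=o(\tau^0)$ of $\tau^0$. This proves (ii). If $p=o(\Lambda)$, Lemma A.3(ii) with $\Gamma_*=\Gamma(\tau^0)/2$ applies to each subsequent step. ∎

**Proof of Theorem 4.2.** Put $c_T=p_\Sigma/\Gamma(\tau^0)$ and $n_T=|\check\tau-\tau^0|$. Note that $p\asymp\tau^0\xi^2$ and $\bar h\asymp\xi^{-2}$. By (A.12), all $\hat\tau_k$ with $k\ge1$ lie in the window $|t-\tau^0|\le L$, where $L=C\xi^{-2}\log T=o(\tau^0/\log^2T)$. All remainders below are uniform on this window. Define
$$X_T(t)=F_{\tau^0}(\tau^0,t)+c_T\xi^2|t-\tau^0|,\qquad K_T(t)=X_T(t)-c_T\xi^2(|t-\check\tau|-|\tau^0-\check\tau|).$$

*Step 1: two approximations.* We claim that
$$G(t)-G(\tau^0)=X_T(t)+o(1),\qquad F_{\check\tau}(\tau^0,t)=K_T(t)+o(1).\tag{A.13}$$
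For the first, use $G(t)-G(\tau^0)=F_{\tau^0}(\tau^0,t)+D(\tau^0,t)$. The mean of $D(\tau^0,t)$ is $c_T\xi^2|t-\tau^0|+O(\xi^2L^2/\tau^0)$, and its fluctuation is $O(\delta_T\log T)$. Both remainders are $o(1)$.

For the second, (A.9) shows that the means differ by $O(\xi^2Ln_T/\tau^0)=o(1)$. With $v_m=v_m(\tau^0,t)$,
$$F_{\check\tau}(\tau^0,t)-F_{\tau^0}(\tau^0,t)=\langle\hat\eta_{\check\tau}-\hat\eta_{\tau^0},v_{\check\tau}\rangle+\langle\hat\eta_{\tau^0},v_{\check\tau}-v_{\tau^0}\rangle.$$
The four vectors on the right have mean squared norms $O(\xi^2n_T/\tau^0)$, $O(Lp)$, $O(\xi^2)$ and $O(L^2\xi^2)$, respectively. By (A.7), the fluctuation is at most $C\{(n_T/\tau^0)^{1/2}+\delta_T\}\log T=o(1)$.

*Step 2: every iterate nearly maximizes $K_T$.* By (A.13), $K_T(\hat\tau_1)\ge\max K_T-o(1)$. Summing (A.8) from step $1$ to step $k-1$ and using (A.13) gives
$$X_T(\hat\tau_k)-X_T(\hat\tau_1)\ge\{1-o(1/\log T)\}c_T\xi^2|\hat\tau_k-\hat\tau_1|-o(1).$$
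Since $\xi^2|\hat\tau_k-\hat\tau_1|\le C\log T$, the triangle inequality yields $K_T(\hat\tau_k)\ge K_T(\hat\tau_1)-o(1)$, uniformly in $k$.

*Step 3: the limit.* We have $v_{\tau^0}(\tau^0,t)=2\mathcal R(t)-|t-\tau^0|\hat\eta_{\tau^0}$, where $\mathcal R(t)$ is the signed partial sum of residuals from the fit at $\tau^0$. By (A.7), $\|\hat\eta_{\tau^0}\|^2=(1+c_T)\xi^2\{1+O(\delta_T)\}$. Therefore
$$X_T(t)=2\langle\hat\eta_{\tau^0},\mathcal R(t)\rangle-\xi^2|t-\tau^0|+o(1).$$

Gaussian residuals are independent of the segment means. Given $\hat\eta_{\tau^0}$, the inner product thus consists of two independent Gaussian random walk bridges, of lengths $\tau^0$ and $T-\tau^0$. The underlying walks have step variance $\hat\eta_{\tau^0}^T\Sigma\hat\eta_{\tau^0}=\bar h\xi^4\{1+o_p(1)\}$. Each bridge differs from its walk by a linear function of slope $O_p(\xi/\sqrt{\tau^0})=o_p(\xi^2)$. Hence, on compact sets,
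$$K_T(\tau^0+\bar hu)/(\bar h\xi^2)\Rightarrow2\mathcal W(u)-|u|-c(|u-z|-|z|),$$
where $|u-z|-|z|$ means $\mp u$ if $z=\pm\infty$. Since $c<1$, (B.1) makes the near maximizers uniformly tight. Step 2 and (B.5) now give the stated convergence. It is joint over initializers because $X_T$ does not depend on $\check\tau$.

*Step 4: formulas (3.1) and (4.2).* Let $M_a$ and $A_a$ be the maximum and maximizer of $2\mathcal W(u)-au$ over $u\ge0$. Then $M_a$ is exponential with rate $a/2$. The two one sided maxima defining $Z_\beta$ are therefore independent exponentials with rates $(1\mp\beta)/2$. This gives the first formula in (3.1). The larger of them has mean $2/(1-\beta)+2/(1+\beta)-1$. It is convex in $\beta$ with derivative $Z_\beta$, which gives the second formula.

By monotonicity in $\beta$,
$$\{Z_{-c}=Z_c>0\}=\{Z_{-c}>0\}\cap\{A_{1-c}=A_{1+c}\}.$$
The first event on the right depends only on the negative half of $\mathcal W$ and on $M_{1+c}=\int_{1+c}^\infty A_a\,da$. By (B.4), the second is independent of it and has probability $(1-c)/(1+c)$. The intersection thus has probability $(1-c)^2/\{2(1+c)\}$. Adding the mirror event proves (4.2). ∎

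### A.4 Proof of Section 5

**Proof of Theorem 5.1.** On the event $\Omega$ in the proof of Lemma A.1, every grid point satisfies $\|\Delta_j(m)\|\le C\{d/\nu(m)\}^{1/2}$. Consequently
$$\big|\nu(m)^{1/2}\|\tilde\theta_1(m)-\tilde\theta_2(m)\|-\Gamma(m)^{1/2}\big|\le Cd^{1/2}=o\{\Gamma(\tau^0)^{1/2}\}.$$
The grid contains a point of $(\tau^0/2,\tau^0]$, where $\Gamma\ge\Gamma(\tau^0)/3$. So the selected point has $\Gamma(\check\tau)\ge\Gamma(\tau^0)/4$, and $r(\check\tau)\le4$ by (A.1). Apply Lemma A.3 with $\Gamma_*=\Gamma(\tau^0)/4$. Part (i) gives $r(\hat\tau_1)\le1+8\Lambda^{-1/2}$, and part (ii) gives the result. ∎

## Appendix B: Auxiliary results

**(B.1) Kolmogorov and Hájek–Rényi inequalities [11].** Let $W_T$ be a centered random walk with i.i.d. steps and ${\rm var}\,W_T(u)=|u|$. For $a,v>0$,
$$pr\Big\{\max_{|u|\le a}|W_T(u)|\ge v\Big\}\le\frac{2a}{v^2},\qquad pr\Big\{\sup_{|u|\ge a}\frac{|W_T(u)|}{|u|}\ge v\Big\}\le\frac C{av^2}.$$
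Splitting at $|u|=v$ gives $pr[\sup_u\{2W_T(u)-|u|/4\}\ge v]\le C/v$.

**(B.2) Nagaev's bound [12].** Let $s_1,\dots,s_n$ be the partial sums of i.i.d. variables with mean zero and variance one. The distribution function of $n^{-1/2}\max_is_i$ differs from that of $|N(0,1)|$ by at most $Cn^{-1/2}$. The constant depends only on a bound for the third absolute moment.

**(B.3) Gaussian quadratic forms [13].** If $Y\sim N(0,\Sigma)$ and $\|\Sigma\|_{\rm op}\le\phi^2$, then
$$pr\big\{\big|\|Y\|^2-{\rm tr}\,\Sigma\big|>2(x\,{\rm tr}\,\Sigma^2)^{1/2}+2\phi^2x\big\}\le2e^{-x}.$$

**(B.4) Groeneboom's theorem [10].** For a standard Brownian motion $W$, the process $a\mapsto\arg\max_{u\ge0}\{W(u)-u/a\}$ is a pure jump process with independent increments. Its number of jumps in $(a,b)$ is Poisson with mean $\log(b/a)$.

**(B.5) Argmax theorem [14, Theorem 3.2.2].** Suppose processes converge weakly, uniformly on compact sets, to a continuous process with an almost surely unique maximizer. Then tight $o_p(1)$-near maximizers converge weakly to that maximizer. By almost sure representation, the convergence is joint with the processes, and a uniformly tight family of such near maximizers has diameter $o_p(1)$. In our applications uniqueness holds for Brownian motion with drift, and for random walks with continuous increments.
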